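\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Hol}{\chi^{(1)}}
\newcommand{\Csh}{C_{\rm Shan}}
\newcommand{\Cloc}{C_{\rm loc}}
\newcommand{\Cfb}{C_{\rm loc}^{\rm fb}}
\newcommand{\Csep}{C_{\rm sep}}
\newcommand{\Cent}{C_{\rm sep}^{\rm ent}}

\title{Decoding Without Entanglement: A Criterion for Attaining the Holevo Capacity with Product Codewords, Local Measurements and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

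\begin{document}
\maketitle

\begin{abstract}
Product measurements achieve the classical capacity of every unital qubit channel. We ask which other channels can be decoded without entangling operations, when the receiver may store its signals and measure them individually, adaptively and in any number of rounds. For product codewords and classical feedback we answer this in every finite dimension. Such a local receiver attains the Holevo capacity if and only if some optimal ensemble can be reduced to single states by two moves: decomposing it into ensembles with the same average, and measuring a projector that commutes with all of its states. Without feedback the condition remains necessary, and it is sufficient for pure signals and in output dimension at most three. We obtain a qutrit channel whose capacity is attained by local decoding but not by product decoding. From a counterexample to Fuglede's conjecture we obtain a channel whose capacity is attained by separable measurements but by no local receiver. Finally, we find the exact capacity of the generalized amplitude damping channel under separable decoding, with entangled codewords allowed. It does not depend on the temperature, and it lies strictly below the classical capacity unless the channel is unital or constant. The formula extends to queue-channels whose waiting times are known to the receiver.
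\end{abstract}

\section{Introduction}
\label{sec:intro}

The coding theorem for classical communication over a quantum channel \cite{Holevo98,SW97} uses a joint measurement on a long block of outputs. Such a measurement calls for a quantum processor, so it is useful to know when a simpler receiver does equally well. Siddhu, Chatterjee, Jagannathan, Mandayam and Tayur \cite{Siddhu21} showed that measuring each output in a fixed basis achieves the capacity of any unital qubit channel, and extended this to many unital queue-channels. They asked whether the same can be done for non-unital channels with additive Holevo information, and left the question open for the generalized amplitude damping (GAD) channel.

A receiver without entangling operations can do more than measure each signal once. It can measure part of one signal, examine others, decode part of the message, and then return to the first signal. We call this a \emph{local} receiver. Its operations are local operations and classical communication (LOCC), with one party for each channel output. A still larger class consists of the \emph{separable} measurements, whose operators are sums of positive product operators. To decide whether entanglement is needed at the receiver, one has to answer two questions for these classes: (a) for which channels do they attain the Holevo capacity, and (b) what rate do they attain for a basic non-unital channel such as the GAD channel?

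\subsection{Related Work}

For product measurements, question (a) is answered by the equality condition in Holevo's bound: some optimal ensemble must consist of commuting states \cite{Holevo73,FN98}. King and Ruskai \cite{KR01} proved that neither entangled codewords nor a single adaptive pass through the signals improves on product decoding. They also noted that they knew of no capacity results for general measurements with product operators.

Following Peres and Wootters \cite{PW91}, Shor \cite{Shor04} introduced the capacity of local receivers and showed that it can exceed the product-decoding capacity. He bounded it using a tree of measurement and refinement steps, and deduced that local receivers gain nothing for two pure signals. His conjecture that projective measurements give the accessible information of two mixed states was recently proved \cite{Jo26,DallArno26}. We know of no earlier criterion for local receivers to reach the Holevo capacity.

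Separable measurements can outperform LOCC on a fixed ensemble of product states \cite{Bennett99,KKB11,CLMO13}; see also \cite{Wootters06}. This does not by itself separate the capacities, because the sender may choose a different code for the local receiver.

For the GAD channel, \cite{Siddhu21} compared three induced classical channels numerically. The unrestricted classical capacity has since been shown to equal the Holevo capacity \cite{Tang26,Fang26,OpenAI26}. Our proofs do not use that result.

\subsection{Our Contributions}

Our main result, Theorem~\ref{thm:criterion}, answers question (a) for local receivers with product codewords and classical feedback, for every channel with finite-dimensional output. The Holevo capacity is attained exactly when an optimal ensemble is \emph{splittable} (Definition~\ref{def:split}). This is an algebraic condition on a single channel use, with fewer levels of recursion than the output dimension. When it fails, the rate stays a fixed amount below the Holevo capacity for all block lengths and all numbers of rounds.

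For pure signals, and for output dimension at most three, the same criterion holds without feedback (Theorem~\ref{thm:nofb}). In the remaining cases we prove only its necessity for receivers without feedback. The criterion shows that product, local and separable receivers attain the Holevo capacity on three different classes of channels (Corollary~\ref{cor:qutrit} and Theorem~\ref{thm:tile}). To our knowledge, Theorem~\ref{thm:tile} is the first separation between the capacities of LOCC and separable decoders. For qubit-to-qubit channels with product codewords the three classes coincide (Theorem~\ref{thm:qubit}).

For question (b), we prove a converse for qubit channels that covers all separable measurements and all entangled codewords (Theorem~\ref{thm:ent}). It is tight for every GAD channel, and it shows that the best of the three induced channels in \cite{Siddhu21} is optimal among all separable decoders. This settles the open problem for the GAD channel in the negative. It also gives the capacity of GAD queue-channels under separable decoding when the receiver knows the waiting times.

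Sec.~\ref{sec:prelim} fixes definitions and lists the results we use. Sec.~\ref{sec:local} proves the criterion and the separations. Sec.~\ref{sec:qubit} treats qubit channels and queue-channels, and Sec.~\ref{sec:concl} states what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Signals and Ensembles}

We write $S$ for the von Neumann entropy, $h$ for the binary entropy, $[\psi]$ for the projector onto $\ket{\psi}$, and $D(A\|B)=\Tr A(\log A-\log B)$. Logarithms are to base two unless written $\ln$.

A \emph{signal set} $\SC$ is a compact set of density operators on $\mathbb{C}^d$. A quantum channel used with product codewords is described by its set of outputs. An \emph{ensemble} is a Borel probability measure $\mu$ on density operators. Its average is $\bar\mu$, its \emph{rank} is the rank of $\bar\mu$, and its Holevo quantity is
\[
\chi(\mu)=S(\bar\mu)-\int S(\rho)\,d\mu=\int D(\rho\|\bar\mu)\,d\mu .
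\]
With the weak topology, ensembles form a compact space on which $\chi$ is continuous. The Holevo capacity $\Hol$ is the maximum of $\chi$ over ensembles on $\SC$, and a maximizer is called \emph{optimal}. For channels with additive Holevo information, including classical-quantum channels, $\Hol$ is the classical capacity.

\subsection{Receivers and Their Capacities}

A product measurement turns $\SC$ into an induced classical channel. The largest capacity of an induced channel is the Shannon capacity $\Csh$.

A local receiver keeps each signal in its own register. At each step it chooses a register and applies an instrument to it, both depending on all earlier outcomes. The numbers of steps and outcomes are finite but unrestricted. Recording more detail cannot hurt, so we assume that each outcome has one Kraus operator. The history of a register is then summarized by an \emph{effect} $E\ge0$, initially $I$. A step splits $E$ into positive operators $E_y$ with sum $E$, and any such splitting can be implemented. If the signal was $\rho$, outcome $y$ has probability $\Tr(\rho E_y)/\Tr(\rho E)$. Up to a known isometry, a register with effect $E$ holds
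\[
\rho^E=\sqrt E\,\rho\,\sqrt E\,/\Tr(\rho E).
\]

Let $\Cloc$ be the supremum of rates achievable with vanishing error by product codewords and local receivers. This is Shor's adaptive capacity. Let $\Cfb$ be the same quantity with feedback: the sender sees all outcomes obtained so far and may use them to choose the next signal from $\SC$. Feedback of this kind does not raise the Holevo capacity \cite{BN05}.

A POVM is separable if each element is a sum of operators $E_1\otimes\dots\otimes E_N$ with all $E_i\ge0$. Every local receiver implements a separable POVM. We write $\Csep$ for the capacity with product codewords and separable decoding, and $\Cent$ when the inputs to a quantum channel may also be entangled. Thus
\[
\Csh\le\Cloc\le\Cfb\le\Hol,\qquad \Cloc\le\Csep\le\min\{\Hol,\Cent\}.
\]

\subsection{Results Used in the Proofs}

\begin{enumerate}
\item[(F1)] All optimal ensembles have the same average $\sigma$. One has $D(\rho\|\sigma)\le\Hol$ on $\SC$, with equality almost everywhere in an optimal ensemble. Conversely, $\mu$ is optimal if $D(\rho\|\bar\mu)\le\chi(\mu)$ on $\SC$ \cite{SW01}.
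\item[(F2)] A measurement extracts the full Holevo quantity of a finite ensemble only if its states commute. Moreover, $\Csh=\Hol$ if and only if some optimal ensemble consists of commuting states \cite{Holevo73,FN98}.
\item[(F3)] Given $\sigma>0$ and a channel $\NC$, there is a channel $\RC$ such that $\RC\NC(\rho)=\rho$ for every state $\rho$ with $D(\NC(\rho)\|\NC(\sigma))=D(\rho\|\sigma)$. If $\NC$ is a measurement, every such $\rho$ commutes with $\sigma$ \cite{Petz86,Petz88}.
\item[(F4)] If a channel on $\mathbb{C}^d$ fixes a full-rank state, there are a decomposition $\mathbb{C}^d=\bigoplus_l H_l\otimes H_l'$ and states $\tau_l$ on $H_l'$ such that its fixed points are exactly the operators $\bigoplus_l A_l\otimes\tau_l$ \cite{Lindblad99,HJPW04}.
\end{enumerate}

\section{Local Decoding}
\label{sec:local}

\subsection{Capacity with Feedback}

From the point of view of one register, the outcomes obtained on the other registers are hints about its signal. This leads to a single-letter quantity, which is the upper bound used by Shor \cite{Shor04}.

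Let $X$ be a label with finitely many values, and let a register hold $\rho_X$. A \emph{dialogue} is a finite rooted tree whose nodes $v$ carry effects $E_v$, with $I$ at the root. At a \emph{measurement node}, the effect is split among the children and the measurement outcome selects a child. At a \emph{hint node}, the children keep the effect, and a child is drawn from a distribution depending only on $X$ and the node.

Let $Y_v$ be the child selected at $v$, and let $T$ be the leaf reached. For variables $Z,Z'$ fixed before the dialogue starts, put
\[
I_{\rm m}(Z|Z')=\sum_{v\ \text{measurement node}}\Pr(v)\,I(Z;Y_v|Z',v).
\]
By the chain rule, the same sum over all internal nodes equals $I(Z;T|Z')$. The \emph{gain} of the dialogue is $G=I_{\rm m}(X)$.

Let $V$ be the supremum of the gain over all dialogues. Merging labels that carry the same state does not change $V$. Indeed, one can replace each hint by its conditional law given the merged label and the node, and this preserves every term of $G$. Hence $V=V(\mu)$ depends only on the law $\mu$ of $\rho_X$. It also does not depend on the ambient space, since all effects can be compressed to the support of $\bar\mu$.

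Call $\mu$ \emph{block diagonal} if there are nonzero projectors $P_0,P_1$ that sum to the support projector of $\bar\mu$ and commute with almost every state of $\mu$. Measuring them gives an outcome $J$ with probabilities $q_j=\Tr(P_j\bar\mu)$. The \emph{block} $\mu_j$ is the law of $\rho^{P_j}$ given $J=j$.

\begin{lemma}
\label{lem:V}
The function $V$ extends to a continuous concave function on all ensembles, with $0\le V\le\chi$. For a block diagonal ensemble,
\begin{equation}
\chi(\mu)-V(\mu)=\sum_{j}q_j\big(\chi(\mu_j)-V(\mu_j)\big).
\label{eq:blocks}
\end{equation}
\end{lemma}

We first use the lemma to identify $\Cfb$, and then prove it. The converse below is essentially Shor's argument. The coding scheme follows the classical idea of sending uncoded data and then resolving the receiver's uncertainty \cite{OW98}.

\begin{theorem}
\label{thm:fb}
For every signal set, $\Cfb=\max_\mu V(\mu)$, where $\mu$ ranges over ensembles on $\SC$.
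\end{theorem}

\begin{proof}
\textbf{Converse:} Consider a protocol with $N$ signals, message $M$ and complete record of outcomes $T$. We may take the sender to be deterministic. Given $M$ and the outcomes so far, the registers are in a product state.

Fix $i$ and condition on the record at the time signal $i$ is sent. That signal is now a function of $M$. The law of each later outcome on another register depends only on $M$ and the record preceding it. The rest of the protocol is therefore a dialogue for register $i$ with label $M$, in which steps on other registers are hints. Each step is a measurement node for exactly one register, so the chain rule gives $I(M;T)\le N\max V$. Fano's inequality completes the converse.

\textbf{Encoding:} Write $C=\Cfb$. If $\SC$ is a single state there is nothing to prove, so assume $C>0$. Fix a finite ensemble on $\SC$ and a dialogue with gain $G>0$. Draw the hints for all hint nodes in advance and include them in the label $X$. Append to each leaf a hint that reveals $X$. The gain is unchanged, every hint is a function of $X$ and the node, and
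\[
H(X)=G+L,\qquad L=\sum_{v\ \text{hint node}}\Pr(v)\,H(Y_v|v).
\]
Draw $2^{N(H(X)-\epsilon)}$ codewords of length $N$ with i.i.d.\ letters distributed as $X$, and send the signals of the codeword indexed by the message.

\textbf{Decoding:} Run the $N$ dialogues in parallel, one level at a time. The receiver performs the measurements. Through feedback the sender knows the current nodes, and hence the hints that are due. The pairs (node, child) are i.i.d.\ across the dialogues. Source coding with the nodes as common side information therefore compresses the hints of all levels into $N(L+\epsilon)$ bits in total, with vanishing failure probability. The hints of each level are delivered on fresh registers by a feedback code of rate $C-\epsilon$.

At the end the receiver knows the transmitted word, which with high probability occurs only once in the codebook. Letting $N\to\infty$ and then $\epsilon\to0$ gives $C\ge H(X)/(1+L/C)$, that is, $C\ge G$. Finite ensembles are dense and $V$ is continuous, so $C\ge\max V$.
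\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
Start with finite ensembles. A hint cannot increase the expected Holevo quantity of the conditional ensemble, by concavity of $\chi$. A measurement lowers it by at least the information gained, by data processing. Hence $V\le\chi\le\log d$. An initial hint can reveal the component of a mixture, so $V$ is concave.

Now fix a dialogue and regard its gain as a function of the state $\omega=\sum_xp_x[x]\otimes\rho_x$. Suppose $\omega=\sum_jq_j\omega_j$ is a mixture of states of this form, and let $J$ be the index of the component. Expanding $I_{\rm m}(XJ)$ in two ways gives
\[
G(\omega)-\sum_jq_jG(\omega_j)=I_{\rm m}(J)-I_{\rm m}(J|X).
\]
Hints say nothing about $J$ given $X$, so $I_{\rm m}(J|X)=I(J;T|X)$. Also $0\le I_{\rm m}(J)\le I(J;T)\le I(J;X)+I(J;T|X)$. Therefore
\begin{equation}
-H(J)\le G(\omega)-\sum_jq_jG(\omega_j)\le I(J;X).
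\label{eq:mix}
\end{equation}

Continuity follows by the method of Alicki and Fannes \cite{AF04}. If $\|\omega-\omega'\|_1=2\epsilon$, there are classical-quantum states $\Delta,\Delta'$ with $\omega+\epsilon\Delta=\omega'+\epsilon\Delta'$. Applying \eqref{eq:mix} to both decompositions gives
\[
|G(\omega)-G(\omega')|\le\epsilon\log d+2(1+\epsilon)\,h\big(\epsilon/(1+\epsilon)\big),
\]
whatever the dialogue and the label set. A coupling of two finite ensembles puts them on a common label set. Thus $V$ is uniformly continuous in the Wasserstein distance, which metrizes the weak topology, and it extends to all ensembles.

For a finite block diagonal ensemble, measuring $P_0,P_1$ first shows that $V(\mu)\ge I(J;X)+\sum_jq_jV(\mu_j)$. The reverse inequality is \eqref{eq:mix}, applied to the decomposition of $\omega$ into its two blocks. Since $\chi(\mu)=I(J;X)+\sum_jq_j\chi(\mu_j)$, we obtain \eqref{eq:blocks}. All the statements pass to general ensembles on approximating them by finite ensembles within their supports.
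\end{proof}

\subsection{When the Holevo Capacity Is Attained}

\begin{definition}
\label{def:split}
An ensemble of rank one is \emph{splittable}. An ensemble $\mu$ of higher rank is splittable if it is a mixture $\mu=\int\nu\,m(d\nu)$ in which almost every $\nu$ has average $\bar\nu=\bar\mu$ and is block diagonal with two splittable blocks.
\end{definition}

The blocks have smaller rank, so the recursion has at most $d-1$ levels. Commuting ensembles are splittable. In general, different components $\nu$ may use different projectors, and the two blocks may be decomposed in unrelated ways.

\begin{theorem}
\label{thm:criterion}
For every signal set, $\Cfb=\Hol$ if and only if some optimal ensemble is splittable.
\end{theorem}

The difficulty is that the supremum defining $V$ ranges over dialogues of unbounded length, with arbitrarily weak measurements. The next lemma extracts an exact first step from any sequence of nearly lossless dialogues.

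\begin{lemma}
\label{lem:rigid}
Let $\mu$ have rank at least two and satisfy $V(\mu)=\chi(\mu)$. Then $\mu$ is a mixture of block diagonal ensembles $\nu$ with $\bar\nu=\bar\mu$ and $V(\nu)=\chi(\nu)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
By Theorem~\ref{thm:fb} and $V\le\chi$, it suffices to show that $V(\mu)=\chi(\mu)$ if and only if $\mu$ is splittable. We use induction on the rank. In rank one both quantities vanish.

If $\mu$ is splittable, then \eqref{eq:blocks} and the induction hypothesis give $V(\nu)=\chi(\nu)$ for almost every component. By concavity, $V(\mu)\ge\int\chi(\nu)\,m(d\nu)$. The right side equals $\chi(\mu)$ because all components have the same average.

Conversely, if $V(\mu)=\chi(\mu)$, take the mixture in Lemma~\ref{lem:rigid}. By \eqref{eq:blocks}, both blocks of almost every component satisfy $V=\chi$, and so they are splittable.
\end{proof}

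\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Restrict to the support of $\sigma=\bar\mu$, so that $\sigma>0$ and $d\ge2$. Replacing the cells of finer and finer partitions by their averages gives finite ensembles $\mu_k\to\mu$ with average $\sigma$. Choose dialogues for them with gains $G_k$ such that $\chi(\mu_k)-G_k\to0$. By appending measurements and deleting zero effects, we may assume that every leaf has an effect of rank one.

\textbf{Step 1: Stopping at a fixed measurement strength.}
Fix $0<\eta<1$ and put $\delta(E)=\|dE/\Tr E-I\|$, using the operator norm. This is zero at the root and at least one at the leaves. We arrange that on each path the first node with $\delta\ge\eta$ has $\delta=\eta$, using the interpolation of \cite{Bennett99,KKB11,CLMO13}.

At a measurement node with $\delta(E)<\eta$ and $E=\sum_zE_z$, let $c_y\ge0$ be the least number with $\delta(E_y+c_yE)\le\eta$, and put $c=\sum_yc_y$. First split $E$ into the effects $(E_y+c_yE)/(1+c)$. Then split the $y$th of these into the effects $(\mathbf 1_{y=z}+c_y)E_z/(1+c)$, and continue with the rescaled subtree of $z$. Given $z$, the outcome $y$ is independent of $X$, so the gain is unchanged. If $c_y>0$, the intermediate node has $\delta=\eta$. If $c_y=0$, its effect is a multiple of $E_y$ and has $\delta\le\eta$. Making this change from the root downwards gives the required dialogue.

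Let $v$ be the first node reached with $\delta=\eta$. Put $\rho=\rho_X$ and $E=dE_v/\Tr E_v$, and let $\nu$ be the conditional law of $\rho$ given $v$. We have $\Pr(v|x)=w_v(x)\Tr(\rho_xE_v)$, where $w_v(x)$ is the product of the hint probabilities on the path to $v$. Summing over the stopping nodes gives $\sum_vw_v(x)E_v=I$. Hence the random triple $(\rho,\nu,E)$ satisfies
\begin{equation}
\EX\Big[\frac{E}{\Tr(\rho E)}\,\Big|\,\rho\Big]=I,
\qquad \text{the law of $\rho$ given $(\nu,E)$ is $\nu$.}
\label{eq:triple}
\end{equation}

\textbf{Step 2: Decomposing the loss.}
For $F>0$ define
\[
f_\rho(F)=D\big(\sqrt F\rho\sqrt F\,\big\|\,\sqrt F\sigma\sqrt F\big).
\]
This function is homogeneous of degree one. By data processing, $f_\rho(F+F')\ge f_\rho(F)+f_\rho(F')$, so it is concave. It is also real analytic in $F>0$. Indeed, $\sqrt F\sigma\sqrt F$ is positive definite, and $\sqrt F\rho\sqrt F$ has the same nonzero eigenvalues as $\sqrt\rho F\sqrt\rho$, which is positive definite on the support of $\rho$. Let the linear functional $\ell_\rho$ be the derivative of $f_\rho$ at $I$. Then $f_\rho\le\ell_\rho$, with equality at $I$.

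At a measurement node $u$, the information gained is at most the expected relative entropy from the law of the outcome given $X$ to the distribution $\Tr(\sigma E_y)/\Tr(\sigma E_u)$. These bounds telescope, so the gain collected before $v$ is at most
\[
\EX\log\frac{\Tr(\rho E)}{\Tr(\sigma E)}
=\EX\Big[\frac{f_\rho(E)}{\Tr(\rho E)}-D(\rho^E\|\sigma^E)\Big].
\]
Let $\nu^E$ be the image of $\nu$ under $\rho\mapsto\rho^E$. The gain collected from $v$ onwards is at most $\EX V(\nu^E)$. Moreover,
$\int D(\rho^E\|\sigma^E)\,d\nu=\chi(\nu^E)+D(\overline{\nu^E}\|\sigma^E)$, and $\chi(\mu_k)=\EX f_\rho(I)$. Combining these facts,
\begin{equation}
\chi(\mu_k)-G_k\ \ge\
\EX\Big[f_\rho(I)-\frac{f_\rho(E)}{\Tr(\rho E)}\Big]
+\EX D\big(\overline{\nu^E}\,\big\|\,\sigma^E\big)
+\EX\big[\chi(\nu^E)-V(\nu^E)\big].
\label{eq:loss}
\end{equation}
For any triple satisfying \eqref{eq:triple}, the first term equals $\EX[(\ell_\rho(E)-f_\rho(E))/\Tr(\rho E)]$. All three terms are therefore nonnegative.

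The triples range over a compact space, on which $\Tr E=d$ and $\|E-I\|=\eta$. The integrands in \eqref{eq:loss} are continuous there. Take a weak limit of the laws of the triples along a subsequence of $k$. Both properties in \eqref{eq:triple} survive, as one sees by testing against continuous functions. In the limit $\rho$ has law $\mu$, so $\EX\nu=\mu$, and the three terms vanish. Thus, almost surely,
\begin{equation}
f_\rho(E)=\ell_\rho(E),\qquad \overline{\nu^E}=\sigma^E,\qquad V(\nu^E)=\chi(\nu^E).
\label{eq:exact}
\end{equation}

\textbf{Step 3: Finding a commuting projector.}
Superadditivity and the first equality in \eqref{eq:exact} give $f_\rho(I+tE)=\ell_\rho(I+tE)$ for $t\ge0$. Both sides are analytic for $t>-1/(1+\eta)$, so they also agree at $t=-1/2$. Hence
\[
f_\rho(E/2)+f_\rho(I-E/2)=D(\rho\|\sigma).
\]
In other words, the channel
\[
\NC(\tau)=\sum_{j=0}^1K_j\tau K_j\otimes[j],\qquad K_0=\sqrt{E/2},\quad K_1=\sqrt{I-E/2},
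\]
preserves $D(\rho\|\sigma)$. By (F3) and \eqref{eq:triple}, the channel $\RC\NC$, which depends only on $E$ and $\sigma$, fixes $\sigma$ and $\nu$-almost every $\rho$.

This channel is not the identity. If it were, $\NC$ would map any two orthogonal pure states to orthogonal states. That forces $\langle\psi|E|\psi'\rangle=0$ whenever $\psi\perp\psi'$, so $E=I$, contrary to $\|E-I\|=\eta$.

The decomposition in (F4) therefore has at least two summands, or one summand with $\dim H_1'>1$. In the first case let $P$ project onto a summand. In the second let $P=I\otimes[e]$ for an eigenvector $e$ of $\tau_1$. Either way, $P\ne0,I$ and $P$ commutes with every fixed point. Thus, almost surely,
\begin{equation}
\min_{P\neq0,I}\int\|P\rho-\rho P\|\,d\nu=0,
\label{eq:red}
\end{equation}
where the minimum is over projectors.

\textbf{Step 4: Removing the measurement.}
Let $\eta\to0$ along a sequence for which the laws of $\nu$ converge to a law $m$. Its barycenter is $\mu$. Condition \eqref{eq:red} is closed, because the projectors form a compact set. Also $\rho^E\to\rho$ uniformly, and $V$ and $\chi$ are uniformly continuous. By \eqref{eq:exact}, $m$-almost every $\nu$ therefore has $\bar\nu=\sigma$ and $V(\nu)=\chi(\nu)$, and by \eqref{eq:red} it is block diagonal.
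\end{proof}

\begin{remark}
If an optimal ensemble is a mixture of ensembles with the same average, almost all the components are optimal. So if no optimal ensemble is block diagonal and $\Hol>0$, then $\Cloc\le\Cfb<\Hol$.
\end{remark}

\subsection{Local Decoding without Feedback}

\begin{theorem}
\label{thm:nofb}
If $d\le3$, or if all signals are pure, then $\Cloc=\Hol$ if and only if some optimal ensemble is splittable. If $d=2$, or if all signals are pure, this is also equivalent to $\Csh=\Hol$.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:criterion}. Let $\mu$ be optimal and splittable, with average $\sigma$.

\textbf{Rank at most two:} A block diagonal ensemble of rank two is commuting. Some optimal ensemble is therefore commuting, and (F2) applies.

\textbf{Pure signals:} We claim that the support of a splittable ensemble of pure states contains orthonormal eigenvectors of its average that span the range of that average. Choose a block diagonal component supported within the original support. Each of its states lies entirely in one block, so the claim follows by induction on the rank. Weighting these eigenvectors by their eigenvalues gives a commuting ensemble with Holevo quantity $S(\sigma)=\Hol$. Again (F2) applies.

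\textbf{Rank three:} Passing to a component, assume that $\mu$ is block diagonal, with $P_0$ of rank two and $P_1$ of rank one. The block $\mu_0$ is a mixture of commuting ensembles, each with average $\bar\mu_0$. Draw $\rho$ from $\mu$, and draw the index $U$ of that mixture from its conditional law given $\rho^{P_0}$. If $\Tr(P_0\rho)=0$, give $U$ a separate value. Conditioned on $U=u$, the signals are diagonal in a common basis, and their average has the form
\[
\sigma_u=r_u\bar\mu_0+(1-r_u)P_1 .
\]

By Carath\'eodory's theorem we can keep finitely many values of $u$, and finitely many signals for each, while preserving the averages $\sigma$ and $\sigma_u$. We choose signals with $D(\rho\|\sigma)=\Hol$, so the new ensemble is still optimal. Let $X$ label its signals. Let $J$ be the outcome of measuring $P_0,P_1$, and let $Y$ be the outcome of measuring in the basis belonging to $U$. The Holevo quantity of the states $\sigma_u$ is $I(U;J)$, and the conditional Holevo quantity given $U$ is $I(X;Y|U)$. Thus
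\[
\Hol=I(U;J)+I(X;Y|U).
\]

Use a superposition code \cite{EGK11} with cloud centers $U^N$ and satellite words $X^N$, at rates just below these two terms. The receiver measures $J$ on every signal and decodes the cloud center. It then measures each signal in the basis that the cloud center specifies, and decodes the satellite word. The first measurement commutes with all the signals, so it does not alter the statistics of the second. The total rate approaches $\Hol$.
\end{proof}

Two-round decoding was already used in \cite{Shor04} to exceed $\Csh$. The next example shows that it can close the whole gap to $\Hol$.

\begin{corollary}
\label{cor:qutrit}
Let $\ket{\pm}=(\ket0\pm\ket1)/\sqrt2$. The four qutrit signals $[0]$, $[1]$, $\frac12([+]+[2])$ and $\frac12([-]+[2])$ satisfy $\Csh<\Cloc=\Hol=\log(9/4)$.
\end{corollary}

\begin{proof}
The probabilities $(7/18,7/18,1/9,1/9)$ give the average $\sigma=\operatorname{diag}(4/9,4/9,1/9)$, and no other probabilities do. Each signal has $D(\rho\|\sigma)=\log(9/4)$. By (F1), this is the only optimal ensemble. Its states do not commute, so $\Csh<\Hol$. It is block diagonal with $P_1=[2]$, and its other block is a mixture of the uniform ensembles on two bases. It is therefore splittable.
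\end{proof}

\subsection{Separable Decoding Can Succeed Where Local Decoding Fails}

Subsets $A,B$ of a finite abelian group $\Gamma$ form a \emph{tiling} if each element of $\Gamma$ is uniquely a sum $u+v$ with $u\in A$ and $v\in B$. The set $A$ is \emph{spectral} if there are $|A|$ characters of $\Gamma$ whose restrictions to $A$ are mutually orthogonal. In disproving one direction of Fuglede's conjecture, Kolountzakis and Matolcsi found a tiling of $\Gamma=\mathbb{Z}_6^5\times\mathbb{Z}_{15}$ in which $A$ is not spectral \cite[Prop.~3.2]{KM06}.

Fix this tiling. For each character $\gamma$ of $\Gamma$, define
\[
\ket{a_\gamma}=|A|^{-1/2}\sum_{u\in A}\gamma(u)\ket u,\qquad
\ket{b_\gamma}=|B|^{-1/2}\sum_{v\in B}\gamma(v)\ket v .
\]
The output space is $(\mathbb{C}^B\otimes\mathbb{C}^A)\oplus(\mathbb{C}^A\otimes\mathbb{C}^B)$, of dimension $d=2|\Gamma|$. The signals are the vectors $\ket v\ket{a_\gamma}$ in the first summand and $\ket u\ket{b_\gamma}$ in the second, for all $v\in B$, $u\in A$ and $\gamma$.

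\begin{theorem}
\label{thm:tile}
This pure-state channel satisfies $\Cfb<\Csep=\Hol=\log d$. Rates approaching $\log d$ are achieved with zero error by measurements in orthonormal bases of product vectors.
\end{theorem}

\begin{proof}
By the tiling property,
\[
\langle a_\gamma|a_{\gamma'}\rangle\langle b_\gamma|b_{\gamma'}\rangle
=\frac1{|\Gamma|}\sum_{g\in\Gamma}\overline{\gamma(g)}\gamma'(g)=\mathbf 1_{\gamma=\gamma'}.
\]
So the vectors $\ket{a_\gamma}\ket{b_\gamma}$ form an orthonormal basis of $\mathbb{C}^A\otimes\mathbb{C}^B$.

For block length $2N$, take all words with exactly $N$ signals of each kind in which, for every $k$, the $k$th signal of the first kind and the $k$th signal of the second kind carry the same character. There are $\binom{2N}{N}|\Gamma|^{2N}$ such words, so the rate tends to $\log d$.

The space of $2N$ outputs is an orthogonal sum of sectors, one for each pattern of kinds. The codewords form an orthonormal basis of each balanced sector. Adding the standard basis of every other sector gives an orthonormal basis of product vectors that contains the code. Hence $\Csep=\Hol=\log d$.

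Suppose that $\Cfb=\log d$. By Theorem~\ref{thm:criterion} and the pure-state case in the proof of Theorem~\ref{thm:nofb}, there would be $d$ mutually orthogonal signals. Exactly $|A|$ of them would lie in each subspace $\ket v\otimes\mathbb{C}^A$ of the first summand. Then $A$ would be spectral, a contradiction.
\end{proof}

\section{Qubit Channels and Queue-channels}
\label{sec:qubit}

In this section $\Phi$ has a qubit input and a qubit output. It acts on Bloch vectors as $r\mapsto\Lambda r+t$, and it is unital when $t=0$. We write $\vec\sigma$ for the vector of Pauli matrices.

\subsection{Product Codewords}

Neither of the two phenomena above occurs for such channels.

\begin{theorem}
\label{thm:qubit}
For a qubit-to-qubit channel, $\Csep=\Hol$ if and only if $\Csh=\Hol$.
\end{theorem}

\begin{proof}
One direction is immediate. For the other, assume $\Csep=\Hol>0$, so that the optimal average $\sigma$ has full rank. Let $D_M(\rho\|\sigma)$ be the largest relative entropy between the outcome distributions of a measurement on $\rho$ and $\sigma$. The maximum is attained by a projective measurement \cite{BFT17}, so $D_M$ is continuous in $\rho$.

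Refine a separable decoder so that its elements are products $\bigotimes_iE_{y,i}$. Let $P$ and $Q$ be its outcome distributions on a codeword $\bigotimes_i\rho_i$ and on $\sigma^{\otimes N}$. Then
\[
D(P\|Q)=\sum_i\sum_yP(y)\log\frac{\Tr(\rho_iE_{y,i})}{\Tr(\sigma E_{y,i})}\le\sum_iD_M(\rho_i\|\sigma),
\]
because for each $i$ the operators $E_{y,i}\prod_{j\ne i}\Tr(\rho_jE_{y,j})$ form a POVM.

Let $\mu_N$ be the law of a random signal in a random codeword. Averaging the last inequality gives $I(M;Y)/N\le\int D_M(\rho\|\sigma)\,d\mu_N$. Holevo's bound and subadditivity give $I(M;Y)/N\le\chi(\mu_N)$. For codes approaching $\Hol$, any limit point $\mu$ of $\mu_N$ is therefore optimal, and $D_M(\rho\|\sigma)=D(\rho\|\sigma)$ for $\mu$-almost every $\rho$. By (F3), these states commute with $\sigma$. If $\sigma\ne I/2$, they commute with each other and (F2) applies.

If $\sigma=I/2$, then by (F1) their Bloch vectors $v$ have maximal length among the outputs, and their mean is zero. The reflected vector $2t-v$ is also an output. So $|2t-v|\le|v|$, that is, $|t|^2\le t\cdot v$. Averaging gives $t=0$. The channel is then unital, and $\Csh=\Hol$ by \cite[Thm.~1]{Siddhu21}.
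\end{proof}

\subsection{Entangled Codewords}

Let $c(a)=1-h\big((1-a)/2\big)$. Call $a\in(0,1)$ \emph{admissible} for $\Phi$ if
\begin{equation}
\frac{|\Lambda^Tm|^2}{a^2}+\frac{(t\cdot m)^2}{1-a^2}\le1\quad\text{for every unit vector }m\in\mathbb{R}^3 .
\label{eq:adm}
\end{equation}

\begin{theorem}
\label{thm:ent}
Let $a_i$ be admissible for $\Phi_i$. Encode a message $M$ into arbitrary input states of $\Phi_1\otimes\dots\otimes\Phi_N$, and let $Y$ be the outcome of any separable measurement on the output. Then
\[
I(M;Y)\le\sum_{i=1}^Nc(a_i).
\]
In particular, if $a=\|\Lambda\|$ is admissible for $\Phi$, then $\Cent=\Csh=c(a)$.
\end{theorem}

The proof rests on a scalar inequality. For $a\in(0,1)$, set
\[
b=1-a^2,\qquad \kappa=\frac{\operatorname{artanh}a}{a},\qquad s=\kappa b,\qquad \alpha=\kappa+\tfrac12\ln b .
\]
Then $\alpha-s=c(a)\ln2$. From $\tanh\theta<\theta<\sinh\theta$ for $\theta>0$ we get $1<\kappa<b^{-1/2}$, and so $b<s<1$.

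\begin{lemma}
\label{lem:scalar}
If $\xi^2+w^2/b\le1$ and $x=1+w+a\xi$, then
\[
x\ln\frac{x}{1+\kappa w}\le\alpha x-s+(1-2\kappa)w .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
First consider one channel. By \eqref{eq:adm}, $|t|\le\sqrt b$, so $\kappa t$ is the Bloch vector of a full-rank state $\tau$. For a unit vector $m$ put $\phi=I+m\cdot\vec\sigma$ and $w=t\cdot m$. Then $\Tr(\tau\phi)=1+\kappa w$, and $\Phi^\dagger(\phi)$ has eigenvalues $1+w\pm|\Lambda^Tm|$. Define a linear map by
\[
\WC(m_0I+m\cdot\vec\sigma)=\alpha\,\Phi^\dagger(m_0I+m\cdot\vec\sigma)+\big((1-2\kappa)\,t\cdot m-sm_0\big)I .
\]
Applying Lemma~\ref{lem:scalar} to the two eigenvalues gives
\begin{equation}
\Phi^\dagger(\phi)\ln\frac{\Phi^\dagger(\phi)}{\Tr(\tau\phi)}\le\WC(\phi),\qquad \WC(I)=c(a)\ln2\cdot I .
\label{eq:major}
\end{equation}

Refine the separable measurement so that its elements are $e_y\bigotimes_i\phi_{y,i}$, with $e_y>0$ and each $\phi_{y,i}$ of the form above. Put $F_{y,i}=\Phi_i^\dagger(\phi_{y,i})$, $F_y=\bigotimes_iF_{y,i}$ and $r_y=\prod_i\Tr(\tau_i\phi_{y,i})$. An input $\rho$ gives the distribution $P(y)=e_y\Tr(\rho F_y)$. Measuring $\bigotimes_i\tau_i$ gives $Q(y)=e_yr_y$.

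We apply Jensen's inequality to the spectral distribution of $F_y$, as in bounds based on the Belavkin--Staszewski divergence \cite{FF21}. We then expand the logarithm of the tensor product and use \eqref{eq:major}:
\begin{align*}
\ln2\cdot D(P\|Q)&\le\sum_ye_y\Tr\big[\rho\,F_y\ln(F_y/r_y)\big]\\
&\le\sum_i\Tr\Big[\rho\sum_ye_y\,F_{y,1}\otimes\dots\otimes\WC_i(\phi_{y,i})\otimes\dots\otimes F_{y,N}\Big].
\end{align*}
The inner sum is the image of $\sum_ye_y\bigotimes_j\phi_{y,j}=I$ under the linear map $\Phi_1^\dagger\otimes\dots\otimes\WC_i\otimes\dots\otimes\Phi_N^\dagger$. It therefore equals $c(a_i)\ln2\cdot I$. So $D(P\|Q)\le\sum_ic(a_i)$ for every input. Since $Q$ does not depend on the message, the bound on $I(M;Y)$ follows.

If $a=\|\Lambda\|$ is admissible, choose unit vectors $r,m$ with $\Lambda r=am$. Then $|\Lambda^Tm|=a$, and \eqref{eq:adm} forces $t\cdot m=0$. Sending $\pm r$ and measuring along $m$ induces a binary symmetric channel of capacity $c(a)$.
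\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
The Cauchy--Schwarz inequality gives $x\ge0$, and $\kappa\sqrt b<1$ gives $1+\kappa w>0$. By continuity we may assume $x>0$. Put
\[
z=\frac{x}{1+\kappa w},\qquad L=\ln z+1-\alpha,\qquad K=1-\kappa(2-z).
\]
Since $x\ln z=x(\ln z+1)-z(1+\kappa w)$, the left side of the claim minus the right side equals
\[
-(z-s-L)+a\xi L+w(L-K)\ \le\ -(z-s-L)+\sqrt{a^2L^2+b(L-K)^2}.
\]
Also $z-s-L\ge\alpha-s\ge0$. It therefore suffices to show that
\[
g(z)=(z-s-L)^2-a^2L^2-b(L-K)^2=(z-s)^2-bK^2-2LR
\]
is nonnegative for all $z>0$, where $R=z-s-bK=(1-s)z+s-b$.

At $z=1\pm a$ we have $z(2-z)=b$ and $\ln z-\frac12\ln b=\kappa(z-1)$. At these two points, then, $L=K$, $z-s=zK$ and $R=(z-b)K$. It follows that
\begin{align*}
g&=K^2(z^2-2z+b)=0,\\
g'&=2(z-s)-2sK-2R/z-2(1-s)L=2K(z-2+b/z)=0 .
\end{align*}
On the other hand,
\[
g'''(z)=\frac{2(1-s)}{z^2}-\frac{4(s-b)}{z^3}
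\]
has exactly one positive zero, which is simple. By Rolle's theorem, $g$ has at most four positive zeros counted with multiplicity. Thus $1\pm a$ are its only zeros, both are exactly double, and $g$ does not change sign. Since $s>b$, we have $g(z)\to+\infty$ as $z\to0$. Hence $g\ge0$.
\end{proof}

\subsection{The GAD Channel and Queue-channel}

The GAD channel $\AC_{p,n}$, with $p,n\in[0,1]$, has
\[
\Lambda=\operatorname{diag}\big(\sqrt{1-p},\sqrt{1-p},1-p\big),\qquad t=\big(0,0,p(1-2n)\big).
\]
Sending $\ket\pm$ and measuring in the same basis induces a binary symmetric channel with flip probability $(1-\sqrt{1-p})/2$. This is the channel $\NC_3$ of \cite{Siddhu21}.

\begin{corollary}
\label{cor:gad}
For all $p$ and $n$,
\[
\Cent(\AC_{p,n})=\Csh(\AC_{p,n})=1-h\Big(\frac{1-\sqrt{1-p}}2\Big).
\]
If $0<p<1$ and $n\ne1/2$, this is strictly smaller than $\Hol(\AC_{p,n})$.
\end{corollary}

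\begin{proof}
Let $0<p<1$ and $a=\sqrt{1-p}$. The left side of \eqref{eq:adm} is $m_1^2+m_2^2+\big(1-p+p(1-2n)^2\big)m_3^2\le1$, so Theorem~\ref{thm:ent} applies. For a fixed code and measurement, $I(M;Y)$ is continuous in the channel parameters, so the bound also holds at $p=0,1$.

For $0<p<1$ and $n\ne1/2$, the outputs of $\ket\pm$ have Bloch vectors $(\pm a,0,p(1-2n))$ and do not commute. By (F2), their Holevo quantity exceeds the information $c(a)$ extracted by $\NC_3$.
\end{proof}

\begin{remark}
The loss can be an unbounded factor. For $n=0$ and $a^2=1-p\to0$, the Holevo quantity of these two outputs is asymptotic to $\frac{a^2}{4}\log\frac1{a^2}$, whereas $c(a)\sim a^2/(2\ln2)$.
\end{remark}

Now consider the queue-channel model of \cite{MJC20,Siddhu21}. Qubits enter a stable single-server queue at rate $\lambda$. Their waiting times $W_i$ are independent of the message and ergodic with stationary law $\pi$. Qubit $i$ passes through $\AC_{p(W_i),n(W_i)}$, where $p$ and $n$ are measurable functions. Capacity is measured in bits per unit time.

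\begin{theorem}
\label{thm:queue}
Suppose that the receiver knows the waiting times and uses a separable measurement, which may depend on all of them. With arbitrary entangled codewords, the capacity of the GAD queue-channel is
\[
\lambda\,\EX_\pi\Big[1-h\Big(\frac{1-\sqrt{1-p(W)}}2\Big)\Big],
\]
whether or not the sender knows the waiting times.
\end{theorem}

\begin{proof}
Condition on $W^N$ and apply Theorem~\ref{thm:ent} as in Corollary~\ref{cor:gad}. This gives
\[
I(M;YW^N)=I(M;Y|W^N)\le\sum_{i=1}^N\EX\,c\big(\sqrt{1-p(W_i)}\big),
\]
even if the encoding depends on $W^N$. Sending $N$ qubits takes expected time at least $(N-1)/\lambda$. Ergodicity and Fano's inequality give the converse.

Sending $\ket\pm$ and measuring in that basis induces a binary symmetric queue-channel with flip probability $q(W)=(1-\sqrt{1-p(W)})/2$. With waiting times known to the receiver, its capacity is $\lambda\EX_\pi[1-h(q(W))]$ \cite{MJC20}.
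\end{proof}

Thus the expression found in \cite{Siddhu21} for $n=1/2$ is the exact limit of decoding without entanglement at every temperature.

\section{Conclusion and Outlook}
\label{sec:concl}

With product codewords and feedback, a receiver that never entangles its signals attains the Holevo capacity exactly when an optimal ensemble is splittable. For qubit outputs this reduces to the existence of a commuting optimal ensemble. From dimension three onwards, storing signals and measuring them in stages can replace a joint measurement even when no induced channel suffices. In high dimension, separable measurements can attain capacity where local receivers cannot. For the GAD channel none of these receivers improves on a fixed measurement basis.

Two questions are left open. The first is whether splittability suffices without feedback for mixed signals in dimension four and above. There, two blocks can require incompatible decompositions, and our scheme uses feedback to tell the sender which one is needed. The second is whether Theorem~\ref{thm:qubit} remains true with entangled codewords. Theorem~\ref{thm:ent} settles this when $\|\Lambda\|$ is admissible, but it does not cover every qubit channel.

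\end{document}
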